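\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Cf}{\mathcal{C}_f}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{claim}[theo]{Claim}
\newtheorem{op}[theo]{Open question}
\numberwithin{equation}{section}

\begin{document}

\title{Global null-controllability of some nonlocal semilinear heat equations}
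\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t y-\Delta y=f(y,\fint_\Omega y)+h1_\omega$ on a bounded $C^2$ domain of any dimension, with Dirichlet or Neumann conditions, where $f=f(u,v)$ is $C^1$ and $f(0,0)=0$. Hern\'andez-Santamar\'ia and Le Balc'h proved small-time local null-controllability for a particular class of nonlinearities, with Dirichlet conditions and in dimension at most three. We show that, for the same class, every bounded datum can be steered to zero in any time, and that the local result holds for every $f$. We then show that the nonlocal term can give small-time global null-controllability where the local equation lacks it. This is the case for the blowing-up nonlinearity $|u|^p+bv$ with $b\neq0$ and $p>1$ ($p\neq2$ for Dirichlet conditions). When $\partial_uf$ is bounded above, it suffices that $\inf_v uf(u,v)=-\infty$ for all $u\neq0$. This condition is also necessary if, in addition, $\omega$ is not dense and the absorption is at least of order $|u|\log^p|u|$ with $p>2$, uniformly in $v$. The proofs turn the mean of the state into a second control and let it oscillate rapidly.
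\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Motivation}

In many reaction-diffusion models the reaction at a point depends on the total mass of the solution. Such terms are usually an obstacle in control theory, because they cannot be absorbed in the Carleman estimates of Fursikov and Imanuvilov \cite{FI96}. Linear equations with an integral kernel have been treated under analyticity assumptions in \cite{FCLZ16,Oli26}, and for separated kernels in dimension one in \cite{MT18}. For a nonlinearity depending on the mean of the state, Hern\'andez-Santamar\'ia and Le Balc'h \cite{HSLB21} obtained null-controllability for small data. We refer to \cite{CCEM26} for a recent survey.

Here we consider large data. We shall see that a dependence on the mean costs nothing, and that it can remove the known obstructions to the global controllability of superlinear heat equations.

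\subsection{Problem formulation and main results}

Let $N\geq1$, let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. We write $Q_T=(0,T)\times\Omega$ and $\fint_\Omega z=|\Omega|^{-1}\int_\Omega z$. Throughout the paper,
\begin{equation}\label{eq:standing}
f\in C^1(\R^2;\R),\qquad f(0,0)=0 .
\end{equation}
The control system is
\begin{equation}\label{eq:NL}
\begin{cases}
\partial_t y-\Delta y=f\big(y,\fint_\Omega y(t)\big)+h1_\omega&\text{in }Q_T,\\
\mathcal By=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\mathcal By=y$ (Dirichlet case) or $\mathcal By=\partial_ny$ (Neumann case). Statements cover both cases unless we say otherwise. We compare \eqref{eq:NL} with the local equation
\begin{equation}\label{eq:loc}
\partial_t y-\Delta y=g(y)+h1_\omega,\qquad \mathcal By=0,\qquad y(0)=y_0 .
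\end{equation}

Controls belong to $L^\infty((0,T)\times\omega)$. A \emph{solution on $[0,T]$} is a function of $L^\infty(Q_T)\cap C([0,T];L^2(\Omega))$ that satisfies Duhamel's formula. For $y_0\in L^\infty(\Omega)$ it is unique and exists if $T$ is small. We say that $y_0$ is \emph{steered to $0$ at time $T$} if, for some control, the solution exists on $[0,T]$ and $y(T)=0$. The equation is \emph{small-time globally null-controllable} if this is true for all $T>0$ and all $y_0\in L^\infty(\Omega)$.

The nonlinearities of \cite{HSLB21} are
\begin{equation}\label{eq:class}
f(u,v)=au+bv+g_1(u,v)u^2+g_2(u)uv,
\end{equation}
where $a,b\in\R$, and $g_1\in W^{1,\infty}(\R^2)$ and $g_2\in W^{1,\infty}(\R)$ tend to $0$ at infinity. By \cite[Theorem 1.1]{HSLB21}, in the Dirichlet case and for $N\leq3$, data that are small enough in $H^1_0(\Omega)$ can be driven to $0$ at a given time by an $L^2$ control. Our first result removes the smallness assumption.

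\begin{theo}\label{th:class}
Let $f$ be of the form \eqref{eq:class}. Then \eqref{eq:NL} is small-time globally null-controllable, in every dimension.

If $N\leq3$, every datum in $V$ can also be steered to $0$ at any time $T>0$ by a bounded control, the solution being taken in $C([0,T];V)$. Here $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1(\Omega)$ in the Neumann case.
\end{theo}

\begin{rmk}
The class \eqref{eq:class} contains strongly superlinear functions, for instance $u^2(1+u^2+v^2)^{-1/4}$. For this function, none of the local equations \eqref{eq:loc} with $g=f(\cdot,v)$ is globally null-controllable, in any time. Moreover, Theorem \ref{th:class} becomes false if a term $g_3(u,v)v^2$ of the same type is allowed in \eqref{eq:class}. Both facts are proved in Section \ref{sec:form}.
\end{rmk}

Theorem \ref{th:class} follows from a statement that assumes no particular form for $f$. Let $\Cf$ be the set of functions $g\in C^1(\R)$ that are locally uniform limits of convex combinations of the functions $f(\cdot,v)$, $v\in\R$.

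\begin{theo}\label{th:hull}
Let $f$ satisfy \eqref{eq:standing}.
\begin{itemize}
\item[(i)] For every $T>0$ there is $\delta>0$ such that every $y_0$ with $\norm{y_0}_{L^\infty(\Omega)}\leq\delta$ can be steered to $0$ at time $T$ in \eqref{eq:NL}.
\item[(ii)] Suppose that $\Cf$ contains an affine function, or a function $g$ with $g(0)=0$ for which \eqref{eq:loc} is small-time globally null-controllable. Then \eqref{eq:NL} is small-time globally null-controllable. This applies in particular if $f(u,0)=o(|u|\log^{3/2}|u|)$ as $|u|\to\infty$.
\end{itemize}
\end{theo}

Part (i) settles the Neumann case, left open in \cite[Section 5.2]{HSLB21}, and removes the restrictions on $f$ discussed in \cite[Section 5.1]{HSLB21}. Part (ii) requires no growth condition in $v$. It covers every globally Lipschitz $f$ satisfying \eqref{eq:standing}, and the nonlocal Fisher--KPP nonlinearity $u(B-v)$ without truncation.

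In the next two results the nonlocal term is the source of controllability. We first suppose that it acts additively when $v$ is large: there are two sequences $(v_n^+)$ and $(v_n^-)$ such that
\begin{equation}\label{eq:additive}
f(0,v_n^\pm)\to\pm\infty\quad\text{and}\quad \frac{f(\cdot,v_n^\pm)}{f(0,v_n^\pm)}\to1\ \text{ locally uniformly on }\R .
\end{equation}
This holds if $f(u,v)=g(u)+k(v)$ with $k(\R)=\R$.

\begin{theo}\label{th:additive}
Assume \eqref{eq:standing} and \eqref{eq:additive}. Suppose that some $g\in\Cf$ has the following property:
\begin{equation}\label{eq:increments}
\parbox{0.82\textwidth}{for every $\ell>0$, the function $u\mapsto g(u+\ell)-g(u)$ has no affine minorant on $\R$ (Dirichlet case), or no constant minorant on $\R$ (Neumann case).}
\end{equation}
Then \eqref{eq:NL} is small-time globally null-controllable.
\end{theo}

\begin{rmk}\label{rmk:examples}
There is no upper bound on the growth of $g$. The theorem applies to $f(u,v)=au+g(u)+bv$, with $a\in\R$, $b\neq0$ and $g(0)=0$, in each of the following cases.
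\begin{itemize}
\item $g(u)=\pm|u|^p$ with $p>1$, and $p\neq2$ in the Dirichlet case. The increments behave like $\pm p\ell\sgn(u)|u|^{p-1}$ at infinity.
\item $g$ is a polynomial of even degree at least $4$, or $g(u)=\cosh u-1$.
\item $g(u)=-|u|^{p-1}u$ with $p>1$.
\end{itemize}
For $b=0$ and $\Omega\setminus\overline\omega\neq\emptyset$, small-time global null-controllability fails in all these examples, by the localized estimates of \cite{FCZ00} and \cite{AT02}.
\end{rmk}

Our last theorem is a characterization for dissipative equations, with an arbitrary dependence on $v$. We assume that, for some $\Lambda\geq0$,
\begin{equation}\label{eq:onesided}
\partial_uf(u,v)\leq\Lambda\qquad\text{for all }(u,v)\in\R^2,
\end{equation}
and we consider the condition
\begin{equation}\label{eq:H}
\inf_{v\in\R}\,uf(u,v)=-\infty\qquad\text{for every }u\neq0 .
\end{equation}

\begin{theo}\label{th:diss}
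Assume \eqref{eq:standing} and \eqref{eq:onesided}.
\begin{itemize}
\item[(i)] If \eqref{eq:H} holds, then \eqref{eq:NL} is small-time globally null-controllable.
\item[(ii)] Suppose that $\Omega\setminus\overline\omega\neq\emptyset$ and that, for some $p>2$ and $c_0,C_0>0$,
\begin{equation}\label{eq:absorption}
\sgn(u)\big(f(u,v)-f(0,v)\big)\leq C_0-c_0|u|\log^p(2+|u|)\qquad\text{for all }(u,v)\in\R^2 .
\end{equation}
Then \eqref{eq:NL} is small-time globally null-controllable if and only if \eqref{eq:H} holds.
\end{itemize}
\end{theo}

For polynomials, assumption \eqref{eq:absorption} can be dispensed with.

\begin{cor}\label{cor:poly}
Let $\Omega\setminus\overline\omega\neq\emptyset$, and let $f$ be a polynomial satisfying \eqref{eq:standing} and \eqref{eq:onesided}. Then \eqref{eq:NL} is small-time globally null-controllable if and only if \eqref{eq:H} holds or $f(\cdot,v)$ is affine for some $v\in\R$.
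\end{cor}

\begin{rmk}
Let $\Omega\setminus\overline\omega\neq\emptyset$ and $k\in C^1(\R)$ with $k(0)=0$. By Theorem \ref{th:diss}, the Allen--Cahn equation
\[
\partial_ty-\Delta y=y-y^3+k\Big(\fint_\Omega y\Big)+h1_\omega
\]
is small-time globally null-controllable exactly when $k(\R)=\R$. Thus $k(v)=bv$ works for every $b\neq0$, whereas $k=0$ and $k(v)=v^2$ do not.

The restriction $p>2$ in \eqref{eq:absorption} is optimal. The function $f(u,v)=-u\log^2(2+|u|)$ violates \eqref{eq:H}, yet the Dirichlet problem on a $C^4$ domain is small-time globally null-controllable by \cite[Theorem 1.1]{CEM27}.
\end{rmk}

\subsection{Strategy of the proof and bibliographical comments}

In \cite{HSLB21}, equation \eqref{eq:NL} is obtained as a singular limit of a reaction-diffusion system, which is controlled uniformly by Carleman estimates. We are not aware of a stronger result for \eqref{eq:NL}. The closest global result is \cite{HSPG23}. It concerns shadow systems with Neumann conditions and globally Lipschitz nonlinearities, in which the mean enters through an auxiliary ordinary differential equation.

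For the local equation \eqref{eq:loc}, small-time global null-controllability holds if $g(0)=0$ and $g(u)=o(|u|\log^{3/2}|u|)$, see \cite{FCZ00,FGGP06}. With Dirichlet conditions on smoother domains, it was recently proved for $g(u)=Ku\log^p(2+|u|)$ by Le Balc'h \cite{LB26} when $1<p<2$, and by Chorfi, Et-tahri and Maniar \cite{CEM27} when $p=2$. Theorem \ref{th:hull} carries these results over to \eqref{eq:NL}. For $p>2$ the property fails for even sources \cite{FCZ00} and for absorption terms \cite{AT02}. Theorems \ref{th:additive} and \ref{th:diss} show that a nonlocal term can overcome both obstructions.

We prove no new Carleman estimate. The argument has four steps.
\begin{itemize}
\item Adding $e(t)\chi(x)$ to a trajectory, with $\chi\in C_c^\infty(\omega)$, changes its mean and leaves it unchanged outside $\omega$. As a consequence, the mean may be replaced by an independent scalar control (Section \ref{sec:reduction}). Removing an auxiliary control by a correction supported in $\omega$ is in the spirit of the fictitious control method \cite{GBPG06,CL14}.
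\item Fast switching of the scalar control gives access to every nonlinearity of $\Cf$ (Section \ref{sec:hull}). This is the classical relaxation principle, see \cite[Chapter 2]{AC84}.
\item Under \eqref{eq:additive}, constants can be added to the state at no cost in time. Oscillating translations then replace $g$ by averages of its translates, and \eqref{eq:increments} provides averages that are strongly damping (Section \ref{sec:additive}). In the Dirichlet case the translations create a boundary layer, whose effect vanishes if the oscillation has zero mean.
\item Under \eqref{eq:onesided} and \eqref{eq:H}, we study the monotone $1$-Lipschitz maps that can be applied to the state at no cost in time. Either they collapse every interval to a point, or they include all translations (Section \ref{sec:diss}).
\end{itemize}

Enlarging a control system by limits of fast and large controls is the saturation technique of Jurdjevic and Kupka \cite{JK85}. It was developed for partial differential equations in \cite{AS05,GHM18}, and is applied to a bilinear heat equation in \cite{DPU24}. The averaging of a nonlinearity by an oscillating input is known as dither \cite{ZS76} and is related to vibrational control \cite{BBM85}. A spatially constant force was combined with boundary controls for the Burgers equation in \cite{Cha09,Mar14}. Our negative statements adapt the localized estimates of \cite{FCZ00,AT02}.

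\section{Reduction to a heat equation with two controls}\label{sec:reduction}

In this section we show that the mean in \eqref{eq:NL} can be treated as a control, and we deduce Theorem \ref{th:hull}(i).

\subsection{Preliminaries}

Let $S(t)$ be the heat semigroup with boundary condition $\mathcal B$, and let $\norm{\cdot}_q$ be the norm of $L^q(\Omega)$. The operators $S(t)$ are self-adjoint, order preserving, and contractive in $L^2$ and $L^\infty$. They satisfy
\begin{equation}\label{eq:smoothing}
\norm{S(t)z}_\infty\leq Ct^{-N/(2q)}\norm{z}_q,\qquad 0<t\leq1,\quad q\geq 2 .
\end{equation}
We set
\[
\psi(t,x)=(S(t)1)(x).
\]
In the Neumann case $\psi\equiv1$. In both cases $0\leq\psi\leq1$ and, for each $x\in\Omega$, the function $\psi(\cdot,x)$ is smooth and nonincreasing on $(0,\infty)$ and tends to $1$ at $0$. The boundary condition $\mathcal B$ is understood in the equations below.

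The following are the only controllability results used in the proofs. They come from \cite{FI96,FCZ00,FGGP06}, and are stated in this form in \cite[Theorems 1.3 and 1.4, Remark 1.1]{LB20}.

\begin{theo}\label{th:known}
Let $g\in C^1(\R)$ with $g(0)=0$.
\begin{itemize}
\item[(a)] For every $T>0$ there is $\delta>0$ such that every $y_0$ with $\norm{y_0}_\infty\leq\delta$ can be steered to $0$ at time $T$ in \eqref{eq:loc}.
\item[(b)] If $g(u)=o(|u|\log^{3/2}|u|)$ as $|u|\to\infty$, then \eqref{eq:loc} is small-time globally null-controllable.
\end{itemize}
\end{theo}

We say that $z_n\to z$ \emph{boundedly} if $(z_n)$ is bounded in $L^\infty(\Omega)$ and $z_n\to z$ in $L^2(\Omega)$. The next stability lemma is proved in Appendix \ref{app:stab}.

\begin{lem}\label{lem:stab}
Let $F,F_n:Q_T\times\R\to\R$ be measurable. Assume that, for every $R>0$, each of them is bounded on $Q_T\times[-R,R]$ and Lipschitz there in the last variable, uniformly in $(t,x)$. Let $y$ be a solution on $[0,T]$ of $\partial_ty-\Delta y=F(t,x,y)$. Suppose that:
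\begin{itemize}
\item[(a)] for every $R>0$ there are $L>0$ and $\varepsilon_n\to0$ such that, for $|u|,|u'|\leq R$,
\[
|F_n(t,x,u)|\leq L,\qquad |F_n(t,x,u)-F_n(t,x,u')|\leq L|u-u'|+\varepsilon_n;
\]
\item[(b)] $F_n(\cdot,\cdot,y)\rightharpoonup F(\cdot,\cdot,y)$ weakly in $L^2(Q_T)$;
\item[(c)] $y_{0,n}\to y(0)$ boundedly.
\end{itemize}
Then, for large $n$, the solution of $\partial_ty_n-\Delta y_n=F_n(t,x,y_n)$ with $y_n(0)=y_{0,n}$ exists on $[0,T]$, and $\norm{y_n(T)-y(T)}_\infty\to0$.
\end{lem}

\subsection{The minimal time function}

Consider the system
\begin{equation}\label{eq:two}
\partial_ty-\Delta y=f(y,m(t))+h1_\omega,\qquad y(0)=z,
\end{equation}
in which both $m\in L^\infty(0,T)$ and $h$ are controls. For $z\in L^\infty(\Omega)$, let $\Tm(z)\in[0,\infty]$ be the infimum of the times at which $z$ can be steered to $0$ in \eqref{eq:two}.

\begin{lem}\label{lem:T}
The function $\Tm$ has the following properties.
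\begin{itemize}
\item[(i)] If $y$ solves \eqref{eq:two} on $[0,\tau]$, then $\Tm(y(0))\leq\tau+\Tm(y(\tau))$.
\item[(ii)] $\sup_{\norm z_\infty\leq\varepsilon}\Tm(z)\to0$ as $\varepsilon\to0$. In particular $\Tm(0)=0$.
\item[(iii)] If $z_n\to z$ boundedly, then $\limsup_n\Tm(z_n)\leq\Tm(z)$.
\end{itemize}
\end{lem}

\begin{proof}
Property (i) follows by concatenating controls. For (ii), take $m=0$ and apply Theorem \ref{th:known}(a) to $f(\cdot,0)$.

For (iii), let $(m,h)$ steer $z$ to $0$ at some time $T$, and apply the same controls to $z_n$. By Lemma \ref{lem:stab}, the solutions $y_n$ exist on $[0,T]$ for large $n$ and $\norm{y_n(T)}_\infty\to0$. Then (i) and (ii) give $\limsup_n\Tm(z_n)\leq T$, and we take the infimum over $T$.
\end{proof}

\subsection{Prescribing the mean of the state}

\begin{prop}\label{prop:reduction}
Let $y_0\in L^\infty(\Omega)$. If $T>\Tm(y_0)$, then $y_0$ can be steered to $0$ at time $T$ in \eqref{eq:NL}. If $T<\Tm(y_0)$, it cannot. In particular, \eqref{eq:NL} is small-time globally null-controllable if and only if $\Tm\equiv0$.
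\end{prop}

\begin{proof}
A solution of \eqref{eq:NL} solves \eqref{eq:two} with $m=\fint_\Omega y$, which proves the second assertion. Let now $T>\Tm(y_0)$. Choose $T_1<T$ and controls $(m,h)$ that steer $y_0$ to $0$ at time $T_1$ in \eqref{eq:two}.

\emph{Step 1. Regularization of $m$.} Let $y^\circ$ be the solution of \eqref{eq:NL} with datum $y_0$ and no control, defined for small times. For large $n$, choose uniformly bounded continuous functions $m_n$ on $[0,T]$, each Lipschitz on $[1/n,T]$, such that
\[
m_n=\fint_\Omega y^\circ\ \text{ on }[0,1/n],\qquad m_n=0\ \text{ on }[T_1,T],\qquad m_n\to m\ \text{ in }L^1(0,T_1).
\]
Let $y_n$ solve \eqref{eq:two} with datum $y_0$ and controls $(m_n,h1_{\{t>1/n\}})$. By uniqueness, $y_n=y^\circ$ on $[0,1/n]$. By Lemma \ref{lem:stab}, $y_n$ exists on $[0,T_1]$ for large $n$, and $\norm{y_n(T_1)}_\infty\to0$.

Fix $n$ so large that Theorem \ref{th:known}(a), applied to $f(\cdot,0)$, steers $y_n(T_1)$ to $0$ during $[T_1,T]$. We obtain a bounded control $h_1$ and a solution $z$ on $[0,T]$ of
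\[
\partial_tz-\Delta z=F:=f(z,m_n)+h_1 1_\omega,\qquad z(0)=y_0,\qquad z(T)=0 .
\]
The function $e(t)=m_n(t)-\fint_\Omega z(t)$ is continuous, and it vanishes on $[0,1/n]$ and at $T$.

\emph{Step 2. The function $e$ is Lipschitz.} By Duhamel's formula and self-adjointness,
\[
\int_\Omega z(t)=\int_\Omega y_0\,\psi(t)+\int_0^t\!\!\int_\Omega F(s)\,\psi(t-s)\dd s .
\]
Put $q(t)=\int_\Omega\psi(t)$, a smooth function of $t>0$. Since $\psi$ is nonincreasing in time, for $0<t<t+\eta\leq T$ we have
\[
\Big|\int_\Omega \big(z(t+\eta)-z(t)\big)\Big|\leq\norm{y_0}_\infty\big(q(t)-q(t+\eta)\big)+\norm F_{L^\infty(Q_T)}\Big(\eta|\Omega|+\int_0^t\big(q(s)-q(s+\eta)\big)\dd s\Big).
\]
The last integral is at most $\eta|\Omega|$. Hence $e$ is Lipschitz on $[1/n,T]$, and therefore on $[0,T]$.

\emph{Step 3. Correction inside $\omega$.} Choose $\chi\in C_c^\infty(\omega)$ with $\fint_\Omega\chi=1$, and set
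\[
y=z+e(t)\chi(x),\qquad \tilde h=h_1 1_\omega+e'\chi-e\Delta\chi+f(z,m_n)-f(y,m_n).
\]
The function $\tilde h$ is bounded. It vanishes outside $\omega$, because $y=z$ there. Moreover $\fint_\Omega y=m_n$ and $\partial_ty-\Delta y=f(y,m_n)+\tilde h$. Thus $y$ solves \eqref{eq:NL} with the control $\tilde h$, and $y(0)=y_0$, $y(T)=0$.
\end{proof}

Theorem \ref{th:hull}(i) follows from Proposition \ref{prop:reduction} and Lemma \ref{lem:T}(ii).

\section{Global null-controllability by convexification}\label{sec:hull}

This section contains the proofs of Theorem \ref{th:hull}(ii) and Theorem \ref{th:class}.

\subsection{Effective nonlinearities}

We call $G\in C^1(\R)$ \emph{effective} if, for all $\tau>0$ and all controls $h$, every solution on $[0,\tau]$ of $\partial_ty-\Delta y=G(y)+h1_\omega$ satisfies
\begin{equation}\label{eq:eff}
\Tm(y(0))\leq\tau+\Tm(y(\tau)).
\end{equation}
Let $\E$ be the set of effective functions. By Lemma \ref{lem:T}(i), it contains $f(\cdot,v)$ for every $v$.

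For $\theta\in(0,1)$, let $\sigma_\theta$ be the $1$-periodic function equal to $1$ on $[0,\theta)$ and to $0$ on $[\theta,1)$. The functions $t\mapsto\sigma_\theta(nt)$ converge to $\theta$ weakly-$*$ in $L^\infty(0,\tau)$.

\begin{prop}\label{prop:convex}
The set $\E$ is convex, and it contains every $C^1$ function that is a locally uniform limit of its elements. In particular $\Cf\subset\E$.
\end{prop}

\begin{proof}
Let $G=\theta G_1+(1-\theta)G_2$ with $G_1,G_2\in\E$ and $\theta\in(0,1)$. Let $y$ be a solution on $[0,\tau]$ with nonlinearity $G$ and control $h$. Lemma \ref{lem:stab} applies to $y_{0,n}=y(0)$ and
\[
F_n(t,x,u)=\sigma_\theta(nt)G_1(u)+(1-\sigma_\theta(nt))G_2(u)+h1_\omega .
\]
The solution $y_n$ consists of finitely many pieces, each governed by $G_1$ or $G_2$. Applying \eqref{eq:eff} to the successive pieces gives $\Tm(y(0))\leq\tau+\Tm(y_n(\tau))$. Since $y_n(\tau)\to y(\tau)$ in $L^\infty(\Omega)$, Lemma \ref{lem:T}(iii) gives \eqref{eq:eff} for $y$.

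If $G_n\in\E$ converges locally uniformly to $G\in C^1(\R)$, we argue in the same way with $F_n=G_n(u)+h1_\omega$. Hypothesis (a) of Lemma \ref{lem:stab} holds with $\varepsilon_n=2\sup_{[-R,R]}|G_n-G|$.
\end{proof}

\subsection{Proof of the global null-controllability results}

\begin{proof}[Proof of Theorem \ref{th:hull}(ii)]
By Proposition \ref{prop:reduction}, we have to show that $\Tm\equiv0$. Let $g\in\Cf\subset\E$ be as in the statement. If \eqref{eq:loc} is small-time globally null-controllable, then \eqref{eq:eff} gives $\Tm(y_0)\leq\tau$ for all $y_0$ and all $\tau>0$.

If $g(u)=au+c$, let $\bar y$ solve \eqref{eq:loc} with zero datum and zero control, so that $\norm{\bar y(\tau)}_\infty\leq|c|\tau e^{|a|\tau}$. By Theorem \ref{th:known}(b), some solution of $\partial_tz-\Delta z=az+h1_\omega$ goes from $y_0$ to $0$ in time $\tau$. Then $\bar y+z$ solves \eqref{eq:loc}, whence $\Tm(y_0)\leq\tau+\Tm(\bar y(\tau))$. The right-hand side tends to $0$ with $\tau$, by Lemma \ref{lem:T}(ii).

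The last assertion follows from Theorem \ref{th:known}(b) with $g=f(\cdot,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
The terms $bv$ and $g_2(u)uv$ are odd in $v$. Hence
\[
\tfrac12f(u,n)+\tfrac12f(u,-n)=au+\tfrac12\big(g_1(u,n)+g_1(u,-n)\big)u^2 .
\]
Since $g_1$ tends to $0$ at infinity, the right-hand side converges locally uniformly to $au$. So Theorem \ref{th:hull}(ii) applies. Data in $V$ are reduced to bounded data in Appendix \ref{app:H1}.
\end{proof}

\section{Additive nonlocal terms}\label{sec:additive}

We now prove Theorem \ref{th:additive}.

\subsection{A squeezing criterion}

\begin{lem}\label{lem:squeeze}
Suppose that for all $r>0$ and $K>0$ there is $G\in\E$ with $G(r)<-K$ and $G(-r)>K$. Then $\Tm\equiv0$.
\end{lem}

\begin{proof}
Let $\norm z_\infty\leq R$, $0<\varepsilon<R$ and $K>0$. For a given $G$, the two inequalities define an open set of values of $r$. By compactness, there are $R=r_0>r_1>\dots>r_J=\varepsilon$ and $G_1,\dots,G_J\in\E$ such that
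\[
G_j(r)<-K\quad\text{and}\quad G_j(-r)>K\qquad\text{for }r\in[r_j,r_{j-1}].
\]
Put $\tau_j=(r_{j-1}-r_j)/K$. On $[0,\tau_j]$, the function $r_{j-1}-Kt$ is a supersolution of $\partial_ty-\Delta y=G_j(y)$ and its opposite is a subsolution, for either boundary condition. Hence a solution with $\norm{y(0)}_\infty\leq r_{j-1}$ exists on $[0,\tau_j]$ and satisfies $\norm{y(\tau_j)}_\infty\leq r_j$. Using \eqref{eq:eff} $J$ times, we get
\[
\Tm(z)\leq R/K+\sup_{\norm{z'}_\infty\leq\varepsilon}\Tm(z').
\]
We conclude by letting $K\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Oscillating translations}

In this subsection we assume that
\begin{equation}\label{eq:transl}
\Tm(z+c)=\Tm(z)\qquad\text{for all }z\in L^\infty(\Omega)\text{ and }c\in\R .
\end{equation}

\begin{prop}\label{prop:dither}
Assume \eqref{eq:transl}, and let $g\in\E$ and $c\in\R$. If $\theta\in(0,1)$ and $\theta M_1+(1-\theta)M_2=0$, then
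\[
G(u)=\theta g(u+M_1)+(1-\theta)g(u+M_2)+c
\]
is effective. In the Neumann case, $g(\cdot+M)+c$ is also effective for every $M\in\R$.
\end{prop}

\begin{proof}
Let $y$ be a solution on $[0,\tau]$ with nonlinearity $G$ and control $h$.

\emph{Step 1. A linear equation with impulses.} Define the right-continuous step functions
\[
\mu_n(t)=\sigma_\theta(nt)M_1+(1-\sigma_\theta(nt))M_2,\qquad P_n(t)=\mu_n(t)+c\lfloor nt\rfloor/n .
\]
They are uniformly bounded on $[0,\tau]$. Since $\theta M_1+(1-\theta)M_2=0$, the sequence $P_n$ converges weakly-$*$ to $t\mapsto ct$.

For fixed $n$, write $P_n(t)=\sum_{t_j\leq t}\delta_j$ on $[0,\tau]$, with finitely many times $0=t_0<t_1<\cdots$ and real numbers $\delta_j$. Set
\[
w_n(t,x)=\sum_{t_j\leq t}\delta_j\,\psi(t-t_j,x).
\]
This function solves the heat equation between the times $t_j$, and jumps by the constant $\delta_j$ at $t_j$.

Let $\kappa=-\partial_t\psi\geq0$. For each $x\in\Omega$ we have $\psi(t,x)=1-\int_0^t\kappa(s,x)\dd s$ and $\int_0^\infty\kappa(s,x)\dd s\leq1$. Therefore
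\[
w_n(t,x)=P_n(t)-\int_0^t\kappa(t-s,x)P_n(s)\dd s .
\]
It follows that $(w_n)$ is uniformly bounded and that, for every $(t,x)\in[0,\tau]\times\Omega$,
\begin{equation}\label{eq:wn}
w_n(t,x)-\mu_n(t)\longrightarrow ct-c\int_0^t\kappa(t-s,x)\,s\dd s=c\int_0^t\psi(s,x)\dd s=:w(t,x).
\end{equation}
The limit solves $\partial_tw-\Delta w=c$ with $\mathcal Bw=0$ and $w(0)=0$.

\emph{Step 2. Averaging.} The function $z=y-w$ solves
\[
\partial_tz-\Delta z=F(t,x,z),\qquad F(t,x,u)=G(u+w(t,x))-c+h1_\omega .
\]
Put $F_n(t,x,u)=g(u+w_n(t,x))+h1_\omega$. Hypothesis (a) of Lemma \ref{lem:stab} holds because $(w_n)$ is uniformly bounded. By \eqref{eq:wn} and dominated convergence, $g(z+w_n)-g(y+\mu_n)\to0$ in $L^2(Q_\tau)$. Moreover,
\[
g(y+\mu_n)=\sigma_\theta(nt)g(y+M_1)+(1-\sigma_\theta(nt))g(y+M_2)\rightharpoonup G(y)-c ,
\]
so hypothesis (b) holds too. Hence, for large $n$, the solution $z_n$ with right-hand side $F_n$ and datum $y(0)$ exists on $[0,\tau]$, and $z_n(\tau)\to z(\tau)$ in $L^\infty(\Omega)$.

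\emph{Step 3. Conclusion.} Between the times $t_j$, the function $y_n=z_n+w_n$ solves \eqref{eq:loc} with the effective nonlinearity $g$. At the times $t_j$ it jumps by a constant, which does not change $\Tm$, by \eqref{eq:transl}. Thus
\[
\Tm(y(0))\leq\tau+\Tm(y_n(\tau))=\tau+\Tm\big(y_n(\tau)-\mu_n(\tau)\big).
\]
By \eqref{eq:wn}, $y_n(\tau)-\mu_n(\tau)\to z(\tau)+w(\tau)=y(\tau)$ boundedly. Lemma \ref{lem:T}(iii) now gives \eqref{eq:eff}.

Taking $M_1=M_2=0$ shows that $g+c\in\E$. In the Neumann case, if $y$ is a solution with nonlinearity $g(\cdot+M)+c$, then $y+M$ is a solution with nonlinearity $g+c$. The last assertion therefore follows from \eqref{eq:transl}.
\end{proof}

\begin{prop}\label{prop:incr}
If \eqref{eq:transl} holds and some $g\in\E$ satisfies \eqref{eq:increments}, then $\Tm\equiv0$.
\end{prop}

\begin{proof}
Fix $r,K>0$ and set $D(M)=g(M+r)-g(M-r)+2K$. We first construct $G_0$ such that $G_0(r)-G_0(-r)<-2K$ and $G_0+c\in\E$ for all $c\in\R$.

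In the Neumann case, \eqref{eq:increments} with $\ell=2r$ gives $M$ with $D(M)<0$. By Proposition \ref{prop:dither}, we may take $G_0=g(\cdot+M)$.

In the Dirichlet case, there are $M_1<0<M_2$ such that
\begin{equation}\label{eq:twopoints}
M_2D(M_1)-M_1D(M_2)<0 .
\end{equation}
Otherwise $D(M_1)/M_1\leq D(M_2)/M_2$ whenever $M_1<0<M_2$. A real number $\lambda$ lying between these two families of quotients would satisfy $D(M)\geq\lambda M$ for $M\neq0$, hence for all $M$ by continuity. This contradicts \eqref{eq:increments}. With $\theta=M_2/(M_2-M_1)$ we have $\theta M_1+(1-\theta)M_2=0$, and \eqref{eq:twopoints} reads $\theta D(M_1)+(1-\theta)D(M_2)<0$. By Proposition \ref{prop:dither}, we may take $G_0=\theta g(\cdot+M_1)+(1-\theta)g(\cdot+M_2)$.

In both cases, $G=G_0-\frac12(G_0(r)+G_0(-r))$ is effective, with $G(r)<-K$ and $G(-r)>K$. Lemma \ref{lem:squeeze} concludes the proof.
\end{proof}

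\subsection{Proof of the controllability result}

\begin{proof}[Proof of Theorem \ref{th:additive}]
By Propositions \ref{prop:reduction}, \ref{prop:convex} and \ref{prop:incr}, it is enough to derive \eqref{eq:transl} from \eqref{eq:additive}.

Let $z\in L^\infty(\Omega)$ and $c\neq0$. Take $v_n=v_n^+$ if $c>0$ and $v_n=v_n^-$ if $c<0$. The times $\tau_n=c/f(0,v_n)$ are positive for large $n$ and tend to $0$. With $R=\norm z_\infty+|c|+2$, we have
\[
\varepsilon_n:=\sup_{|u|\leq R}|\tau_nf(u,v_n)-c|\to0 .
\]
Let $y_n$ solve \eqref{eq:two} with $m\equiv v_n$ and $h=0$, and let $n$ be so large that $\varepsilon_n\leq1$. As long as $t\leq\tau_n$ and $|y_n|\leq R$, Duhamel's formula gives $|y_n|\leq R-1$. So $y_n$ exists on $[0,\tau_n]$, and
\[
\Big\lVert y_n(\tau_n)-S(\tau_n)z-\frac c{\tau_n}\int_0^{\tau_n}\psi(s)\dd s\Big\rVert_\infty\leq\varepsilon_n .
\]
Hence $y_n(\tau_n)\to z+c$ boundedly, and Lemma \ref{lem:T} gives $\Tm(z)\leq\Tm(z+c)$. Replacing $(z,c)$ by $(z+c,-c)$ gives the opposite inequality.
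\end{proof}

\section{Dissipative nonlinearities}\label{sec:diss}

In this section we assume \eqref{eq:onesided}, and we prove Theorem \ref{th:diss} and Corollary \ref{cor:poly}. The change of unknown $y\mapsto-y$ in \eqref{eq:two} replaces $f(u,v)$ by $-f(-u,v)$. It preserves \eqref{eq:standing}, \eqref{eq:onesided}, \eqref{eq:H} and \eqref{eq:absorption}. This is the symmetry invoked below.

\subsection{Instantaneous maps}

Let $\Sg$ be the set of nondecreasing $1$-Lipschitz maps $\Phi:\R\to\R$ such that
\[
\Tm(z)\leq\Tm(\Phi\circ z)\qquad\text{for all }z\in L^\infty(\Omega).
\]
This set contains the identity and is stable under composition. By Lemma \ref{lem:T}(iii), it is closed under locally uniform convergence. By Ascoli's theorem, a sequence in $\Sg$ that is bounded at one point therefore has a subsequence converging to an element of $\Sg$.

\begin{lem}\label{lem:inst}
Let $\alpha>\beta$, and suppose that $\inf_vf(\beta,v)=-\infty$. Then there is $\Phi\in\Sg$ such that $\Phi(\alpha)=\beta$, and such that $\Phi(\gamma)\geq\gamma$ for every $\gamma$ with $\inf_vf(\gamma,v)>-\infty$.
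\end{lem}

\begin{proof}
\emph{Step 1. Construction of $\Phi$.} Choose $v_n$ with $f(\beta,v_n)\to-\infty$. Let $X_n(t,u)$ solve $\dot X=f(X,v_n)$ with $X(0)=u$. By \eqref{eq:onesided}, it is defined for all $t\geq0$, and $X_n(t,\cdot)$ is nondecreasing and $e^{\Lambda t}$-Lipschitz.

On $[\beta,\alpha]$ we have $f(\cdot,v_n)\leq f(\beta,v_n)+\Lambda(\alpha-\beta)\to-\infty$. So, for large $n$, $X_n(\cdot,\alpha)$ decreases from $\alpha$ to $\beta$ in a time $\tau_n\to0$. We discard the other values of $n$. The Lipschitz bound gives
\[
B_c:=\sup_n\ \sup_{0\leq t\leq\tau_n}|X_n(t,c)|<\infty\qquad\text{for every }c\in\R .
\]
Along a subsequence, $X_n(\tau_n,\cdot)$ converges locally uniformly to a nondecreasing $1$-Lipschitz map $\Phi$ with $\Phi(\alpha)=\beta$.

Suppose that $f(\gamma,v)\geq-A$ for all $v$, with $A\geq0$. By \eqref{eq:onesided}, $f(u,v)\geq-A-\Lambda(\gamma-u)$ for $u\leq\gamma$. Gronwall's lemma for $(\gamma-X_n(t,\gamma))_+$ gives $X_n(\tau_n,\gamma)\geq\gamma-A\tau_ne^{\Lambda\tau_n}$. Hence $\Phi(\gamma)\geq\gamma$.

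\emph{Step 2. $\Phi$ belongs to $\Sg$.} Let $z\in L^\infty(\Omega)$, and let $y_n$ solve \eqref{eq:two} with $m\equiv v_n$ and $h=0$. This solution is global, by \eqref{eq:onesided} and the comparison principle.

For $c\in\R$, the function $\zeta=y_n-X_n(t,c)$ satisfies $\partial_t\zeta-\Delta\zeta=a_n(t,x)\zeta$ in $Q_{\tau_n}$, with $a_n$ bounded and $a_n\leq\Lambda$. Its initial value is $z-c$. On the boundary, $|\zeta|\leq B_c$ in the Dirichlet case, and the normal derivative of $\zeta$ vanishes in the Neumann case. The maximum principle yields
\[
|y_n(t)-X_n(t,c)|\leq e^{\Lambda t}\big(S(t)|z-c|+B_c(1-\psi(t))\big),\qquad 0\leq t\leq\tau_n .
\]
Thus $(y_n(\tau_n))$ is bounded in $L^\infty(\Omega)$. Since $S$ is strongly continuous in $L^2(\Omega)$, we also get
\[
\limsup_n\norm{y_n(\tau_n)-\Phi(c)}_{L^2(E)}\leq\norm{z-c}_{L^2(E)}
\]
for every measurable $E\subset\Omega$. Given $\eta>0$, apply this with $c=j\eta$ and $E=\{j\eta\leq z<(j+1)\eta\}$, for the finitely many integers $j$ such that $|E|>0$. As $\Phi$ is $1$-Lipschitz, we obtain
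\[
\limsup_n\norm{y_n(\tau_n)-\Phi\circ z}_2\leq2\eta|\Omega|^{1/2}.
\]
So $y_n(\tau_n)\to\Phi\circ z$ boundedly, and Lemma \ref{lem:T} gives $\Tm(z)\leq\Tm(\Phi\circ z)$.
\end{proof}

\subsection{Proof of the sufficient condition}

\begin{proof}[Proof of Theorem \ref{th:diss}(i)]
We show that $\Tm\equiv0$. Set
\[
I_-=\{u:\ \inf_vf(u,v)=-\infty\},\qquad I_+=\{u:\ \sup_vf(u,v)=+\infty\}.
\]
By \eqref{eq:H}, $(0,\infty)\subset I_-$ and $(-\infty,0)\subset I_+$. By \eqref{eq:onesided}, $u\in I_-$ implies $[u,\infty)\subset I_-$.

For every $\alpha\in\R$ there is $\Psi_\alpha\in\Sg$ with $\Psi_\alpha(\alpha)=0$. Indeed, for $\alpha>0$ we apply Lemma \ref{lem:inst} with $\beta\downarrow0$ and extract a limit. The case $\alpha<0$ is symmetric, and $\Psi_0$ is the identity.

\emph{Case 1: $I_-\neq\R$ or $I_+\neq\R$.} By symmetry we may assume that $I_-\neq\R$. Then $u_*=\inf I_-$ is finite and nonpositive. For $j\geq2$, Lemma \ref{lem:inst} gives $\Phi_j\in\Sg$ with $\Phi_j(j)=u_*+1/j$ and $\Phi_j(\gamma)\geq\gamma$ for all $\gamma<u_*$. By continuity and monotonicity,
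\[
u_*\leq\Phi_j\leq u_*+1/j\qquad\text{on }[u_*,j].
\]
A subsequence converges to some $\Phi\in\Sg$ which is equal to $u_*$ on $[u_*,\infty)$. For every $R>0$, the map $\Psi_{u_*}\circ\Phi\circ\Psi_{-R}\in\Sg$ vanishes on $[-R,\infty)$. Hence $\Tm(z)\leq\Tm(0)=0$ whenever $\norm z_\infty\leq R$.

\emph{Case 2: $I_-=I_+=\R$.} By Lemma \ref{lem:inst} and symmetry, any real number is mapped to any other by some element of $\Sg$. For $R>0$, set
\[
\ell_R=\min\{\Phi(R):\ \Phi\in\Sg,\ \Phi(-R)=0\}\geq0 .
\]
The minimum is attained, by compactness. If $\ell_R=0$ for every $R$, then $\Tm\equiv0$ as in Case 1.

Suppose that $\ell=\ell_R>0$ for some $R$, and let $\Phi_*$ be a minimizer. We claim that every $\Phi\in\Sg$ is a translation. Fix $\alpha\in\R$ and choose $\Gamma\in\Sg$ with $\Gamma(0)=\alpha$. The map $\Psi_{\Phi(\alpha)}\circ\Phi\circ\Gamma\circ\Phi_*\in\Sg$ vanishes at $-R$. By minimality, and since all these maps are nondecreasing and $1$-Lipschitz,
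\[
\ell\leq\Psi_{\Phi(\alpha)}\big(\Phi(\Gamma(\ell))\big)\leq\Phi(\Gamma(\ell))-\Phi(\alpha)\leq\Phi(\alpha+\ell)-\Phi(\alpha)\leq\ell .
\]
So $\Phi$ has slope $1$ on $[\alpha,\alpha+\ell]$. As $\alpha$ is arbitrary, the claim follows. Since $0$ can be mapped to any real number, $\Sg$ contains every translation, and \eqref{eq:transl} holds.

Let $g=f(\cdot,0)\in\E$. If $g$ satisfies \eqref{eq:increments}, Proposition \ref{prop:incr} gives $\Tm\equiv0$. If not, then for some $\ell'>0$ the increment $g(\cdot+\ell')-g$ has an affine minorant. This increment is at most $\Lambda\ell'$, so the minorant is constant and the increment is bounded. It follows that $|g(u)|\leq C(1+|u|)$. Theorem \ref{th:known}(b) and \eqref{eq:eff} then give $\Tm\equiv0$.
\end{proof}

\subsection{Proof of the necessary condition}

Fix an open ball $U=B(x_0,\rho)$ with $\overline U\subset\Omega\setminus\overline\omega$. For $\nu>0$ and $x\in U$, put
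\begin{equation}\label{eq:test}
d(x)=\rho^2-|x-x_0|^2,\qquad \varphi(x)=c_\nu\exp(-d(x)^{-\nu}),
\end{equation}
where $c_\nu$ is such that $\int_U\varphi=1$. Extended by $0$, the function $\varphi$ belongs to $C_c^\infty(\Omega\setminus\overline\omega)$. Differentiating twice gives
\begin{equation}\label{eq:A}
|\Delta\varphi|\leq A\varphi\ \text{ in }U,\qquad A(x)=C\,d(x)^{-2\nu-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:diss}(ii)]
In view of part (i), assume that \eqref{eq:H} fails at some $u_0\neq0$. By symmetry we may take $u_0>0$, so that $f(u_0,\cdot)$ is bounded below. By \eqref{eq:onesided}, $f$ is then bounded below on $[0,u_0]\times\R$. Using \eqref{eq:absorption} for $u<0$, we find $c_1,C_1>0$ such that
\begin{equation}\label{eq:lower}
f(u_0-s,v)\geq c_1s\log^p(2+s)-C_1\qquad\text{for all }s\geq0\text{ and }v\in\R .
\end{equation}

Let $y_0\in C_c^\infty(\Omega)$ be equal to $u_0$ on $U$. Suppose that $y$ solves \eqref{eq:two} on $[0,T]$ with $y(0)=y_0$ and $y(T)=0$. By Kato's inequality and \eqref{eq:lower}, the function $w=(u_0-y)_+$ satisfies
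\[
\partial_tw-\Delta w\leq C_1-c_1w\log^p(2+w)
\]
in the sense of distributions in $(0,T)\times(\Omega\setminus\overline\omega)$. The quantity $As-c_1s\log^p(2+s)$ is nonpositive when $s\geq\exp((A/c_1)^{1/p})$. Testing with $\varphi$ and using \eqref{eq:A}, we therefore get
\[
\frac{\mathrm d}{\mathrm dt}\int_U\varphi w\leq C_1+\int_U\varphi\,A\exp\big((A/c_1)^{1/p}\big)=:C_2 .
\]
Since $p>2$, we can choose $\nu$ with $(2\nu+2)/p<\nu$. Then $C_2$ is finite, and it does not depend on $T$ or on the controls. As $w(0)=0$ and $w(T)=u_0$ in $U$, we obtain $u_0\leq C_2T$. Hence $\Tm(y_0)\geq u_0/C_2>0$, and Proposition \ref{prop:reduction} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Each of the two conditions is sufficient, by Theorems \ref{th:diss}(i) and \ref{th:hull}(ii). By Theorem \ref{th:diss}(ii), it remains to check \eqref{eq:absorption} when no $f(\cdot,v)$ is affine. Write
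\[
\Lambda-\partial_uf(u,v)=\sum_{j=0}^Ja_j(v)u^j\geq0 .
\]
The polynomial $\sum_{j\geq1}a_j(v)^2$ has no real zero, so it is bounded below by a positive constant. All norms on polynomials of degree at most $J$ are equivalent. Hence, for $|u|\geq1$,
\[
\int_0^1\big(\Lambda-\partial_uf(su,v)\big)\dd s\geq c\max_{0\leq j\leq J}|a_j(v)u^j|\geq c'|u|,
\]
with $c,c'>0$ independent of $(u,v)$. Multiplying by $|u|$ gives $\sgn(u)(f(u,v)-f(0,v))\leq\Lambda|u|-c'u^2$ for $|u|\geq1$. For $|u|\leq1$ the left-hand side is at most $\Lambda$. This implies \eqref{eq:absorption}.
\end{proof}

\section{Comments and open questions}

\subsection{Form of the nonlinearity}\label{sec:form}

In \cite[Section 5.1]{HSLB21} it is explained why the method of that paper cannot handle an additional term $g_3(u,v)v^2$ in \eqref{eq:class}, with $g_3\in W^{1,\infty}(\R^2)$ tending to $0$ at infinity. By Theorem \ref{th:hull}(i), such a term is harmless for small data. For large data it can be a true obstruction.

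\begin{claim}
Let $\Omega\setminus\overline\omega\neq\emptyset$ and $f(u,v)=(u^2+v^2)(1+u^2+v^2)^{-1/4}$. Then some $y_0\in C_c^\infty(\Omega)$ cannot be steered to $0$ in \eqref{eq:NL}, at any time.
\end{claim}

\begin{proof}
We follow the argument of \cite[Section 2]{FCZ00}. There are $c,C>0$ such that $f(u,v)\geq2c|u|^{3/2}-C$ on $\R^2$. Let $\varphi$ be given by \eqref{eq:test} with $\nu=1$, and set $Y(t)=\int_U\varphi\,y(t)$. The function $\varphi A^3$ is bounded. So \eqref{eq:A} and the inequalities of Young and Jensen give
\[
Y'\geq\int_U\varphi\,\big(2c|y|^{3/2}-A|y|-C\big)\geq c|Y|^{3/2}-C',
\]
with $C'$ independent of the control. If $Y(0)>(C'/c)^{2/3}$, then $Y$ increases as long as the solution exists, and it never vanishes.
\end{proof}

The proof uses only the lower bound on $f$. It therefore applies also to the local equation with $g(u)=u^2(1+u^2+v^2)^{-1/4}$, for each fixed $v$.

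\subsection{The quadratic source with Dirichlet conditions}

Among the nonlinearities $|u|^p+bv$ with $p>1$ and $b\neq0$, Theorem \ref{th:additive} leaves out only $p=2$ with Dirichlet conditions. In this case a centred average of translates of $u^2$ is $u^2$ plus a constant, so Proposition \ref{prop:dither} produces no damping. We can prove the following weaker statement.

\begin{claim}
Let $f(u,v)=u^2+bv$ with $b\neq0$, and consider Dirichlet conditions. There is $T_*>0$ such that every $y_0\in L^\infty(\Omega)$ can be steered to $0$ in \eqref{eq:NL} at any time $T>T_*$.
\end{claim}

\begin{proof}
Condition \eqref{eq:additive} holds, hence so does \eqref{eq:transl}. To bound $\Tm(y_0)$ we may thus assume that $y_0\leq0$. By comparison, the solution of \eqref{eq:two} with $m=0$ and $h=0$ is global and satisfies $-1/t\leq y(t)\leq0$. Choose $\varepsilon>0$ such that $\Tm(z)\leq1$ for $\norm z_\infty\leq\varepsilon$. Then $\Tm(y_0)\leq1+1/\varepsilon=:T_*$, and Proposition \ref{prop:reduction} applies.
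\end{proof}

\begin{op}
For $f(u,v)=u^2+bv$ with $b\neq0$ and Dirichlet conditions, is \eqref{eq:NL} small-time globally null-controllable?
\end{op}

\subsection{Limits of the method}

The focusing terms $g(u)=|u|^{p-1}u$ have nonnegative increments, so Theorem \ref{th:additive} does not apply to them. Our constructions rely on limits of large or rapidly oscillating controls. They give no estimate of the control cost, and they need not preserve the sign of the state. Finally, we bypass the reaction-diffusion system of \cite{HSLB21}, and we do not address its uniform controllability under Neumann conditions.

\appendix

\section{Proof of the stability lemma}\label{app:stab}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
The functions $\varrho_n=F_n(\cdot,\cdot,y)-F(\cdot,\cdot,y)$ are bounded in $L^\infty(Q_T)$ and converge weakly to $0$. Let $r_n(t)=\int_0^tS(t-s)\varrho_n(s)\dd s$. By the energy estimate, $(r_n)$ is bounded in $L^\infty(0,T;H^1(\Omega))\cap H^1(0,T;L^2(\Omega))$, hence relatively compact in $C([0,T];L^2(\Omega))$. It converges weakly to $0$, so it tends to $0$ in that space.

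Let $0<\eta\leq1$. Splitting the integral at $t-\eta$ when $t>\eta$ and using \eqref{eq:smoothing}, we get
\[
\norm{r_n(t)}_\infty\leq C\eta^{-N/4}\sup_{s}\norm{r_n(s)}_2+C\eta,\qquad 0\leq t\leq T .
\]
Consequently $\sup_t\norm{r_n(t)}_\infty\to0$.

Let $R=1+\max(\norm y_{L^\infty(Q_T)},\sup_n\norm{y_{0,n}}_\infty)$, and let $L$ and $\varepsilon_n$ be given by (a). Let $\Pi$ be the projection of $\R$ onto $[-R,R]$, and let $y_n$ be the solution on $[0,T]$ with datum $y_{0,n}$ and globally Lipschitz right-hand side $F_n(t,x,\Pi u)$. By Duhamel's formula, $e_n(t)=\norm{y_n(t)-y(t)}_\infty$ satisfies
\[
e_n(t)\leq b_n(t)+L\int_0^te_n(s)\dd s,\qquad b_n(t)=\norm{S(t)(y_{0,n}-y(0))}_\infty+\sup_s\norm{r_n(s)}_\infty+T\varepsilon_n .
\]
The functions $b_n$ are nonincreasing and uniformly bounded. They tend to $0$ at every $t>0$, by (c) and \eqref{eq:smoothing}. With $t_0=\min(T,1/L)$, Gronwall's lemma gives
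\[
\sup_{t_0\leq t\leq T}e_n(t)\leq b_n(t_0)+Le^{LT}\int_0^Tb_n(s)\dd s\longrightarrow0 .
\]
On $[0,t_0]$ we have $\norm{y_n(t)}_\infty\leq R-1+Lt\leq R$. So $|y_n|\leq R$ in $Q_T$ for large $n$. The truncation is then inactive, which proves the lemma.
\end{proof}

\section{Initial data in the energy space}\label{app:H1}

We prove the last assertion of Theorem \ref{th:class}. By \eqref{eq:class}, $|f|+|\nabla f|\leq C(1+u^2+v^2)$. For $N\leq3$ we have $V\subset L^6(\Omega)$. Hence the map $\mathcal F(z)=f(z,\fint_\Omega z)$ is Lipschitz from bounded subsets of $V$ into $L^2(\Omega)$, and it sends them to bounded subsets of $L^3(\Omega)$.

Since $\norm{S(t)}_{L^2\to V}\leq Ct^{-1/2}$ for $t\leq1$, solutions of \eqref{eq:NL} are unique in $C([0,T];V)$. For the same reason, given $y_0\in V$, the contraction principle provides an uncontrolled solution $y\in C([0,t_0];V)$ for some $0<t_0<\min(1,T)$. By \eqref{eq:smoothing},
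\[
\norm{y(t_0)}_\infty\leq Ct_0^{-N/4}\norm{y_0}_2+C\int_0^{t_0}(t_0-s)^{-N/6}\norm{\mathcal F(y(s))}_3\dd s<\infty .
\]
The first part of Theorem \ref{th:class} steers $y(t_0)$ to $0$ during $[t_0,T]$. On this interval the right-hand side of the equation is bounded, and $y(t_0)\in V$. The whole trajectory therefore belongs to $C([0,T];V)$. \qed

\end{document}
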